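# The Price of Scarce Labels for Online Semi-supervised Support Vector Machines on Two Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Budgeted Semi-supervised Support Vector Machine (BS3VM) stores at most $B_l$ labeled and $B_u$ unlabeled instances, and its convergence bound contains a gap caused by budget maintenance. We determine the smallest possible gap, up to absolute constants, when the labels and edges of its objective arrive online, with one label in every group of $r$ edges. For the Gaussian kernel in unrestricted dimension, worst-case graphs and orders, and trade-off parameters $C'\le C\le 32$, the minimax gap of deterministic learners that access the data through the kernel is

$$\Theta\left(\frac{C^2}{B_l}+C'^2\min\left\{1,\frac{\log^2(2rC/C')}{B_u}\right\}\right).$$

For randomized learners it is $\Theta(C^2/B_l+C'^2/B_u)$. Scarce labels therefore force a deterministic learner to store more unlabeled data, even if it keeps every label. The lower bound extends to learners that read coordinates, provided that their auxiliary memory is small compared with the dimension. Throughout, support vectors must be observed instances.

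## 1 Introduction

Labels are usually far scarcer than instances. Graph-based semi-supervised learning compensates by asking the classifier to vary little along the edges of a similarity graph [Belkin et al., 2006]. With a kernel, each edge may contribute two support vectors, so the unlabeled data soon dominate the model. Goldberg et al. [2008] formulated an online version in which the rare labeled rounds are weighted by the inverse label frequency, and studied bounded buffers empirically.

Le et al. [2016] proposed BS3VM, which runs stochastic gradient descent (SGD) with separate budgets for labeled and unlabeled support vectors. Their Theorem 7 bounds the suboptimality by an $O(\log T/T)$ term plus a gap. As in the supervised analysis of Wang et al. [2012], the gap is expressed through what the maintenance strategy happens to discard. The budgets do not appear in it, and it does not say what the best strategy could achieve.

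More is known about supervised learning on one budget $B$. Dekel et al. [2008] gave a deterministic budgeted Perceptron and a lower bound based on orthonormal instances. Random eviction improves their admissible comparator norm by a factor $\sqrt{\log B}$ [Cavallanti et al., 2007], and gives average regret $O(1/\sqrt B)$ against comparators of bounded norm [Zhao et al., 2012]. Liao et al. [2024] later removed that logarithmic factor deterministically. We know of no lower bound for budgeted learners that depends on the scarcity of labels.

The closest techniques come from data streams. Karnin and Liberty [2019] combined greedy signing with merge-and-reduce [Bentley and Saxe, 1980] to summarize $n$ kernel features deterministically, to accuracy $\varepsilon$, with $O(\varepsilon^{-2}\log^3(\varepsilon^2n))$ points. Merge-and-reduce remains the standard tool for such summaries [Chen et al., 2026]. Cormode and Veselý [2020] proved that deterministic comparison-based quantile summaries must grow with the stream. A lower bound for summaries does not by itself bound regret, because a learner may forget the past and still predict well.

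In this paper we determine the minimax gap for the BS3VM objective on worst-case streams, under the conditions in the abstract. We give a deterministic strategy, *gradual halving*, whose gap is independent of the horizon but contains the squared logarithm of the number of edges per label. Our main result is that this factor is unavoidable for deterministic learners, although randomized learners avoid it. In the hard stream, rare labels cancel everything that the learner can see in the edges, while the forgotten edges share a direction that benefits the optimal solution. The lower bounds use the Gaussian kernel with edge weights equal to kernel values, as in the experiments of Le et al. [2016].

## 2 Online Graph-based Semi-supervised Learning

### 2.1 Optimization Problem

Let $K$ be the Gaussian kernel on $\mathbb R^d$ with feature map $\Phi$, and write $\mathbf w(x)=\langle \mathbf w,\Phi(x)\rangle$. A *stream* has $T=lr$ rounds, divided into $l$ consecutive *groups* of $r$ rounds. Round $t$ presents an edge $(p_t,q_t)$ of weight $\mu_t=K(p_t,q_t)$. Exactly one round in each group also presents a labeled example $(x_t,y_t)$ with $y_t=\pm1$. We put $\chi_t=1$ in these rounds and $\chi_t=0$ otherwise. Instances may repeat.

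The instantaneous objective is

$$J_t(\mathbf w)=\tfrac12\|\mathbf w\|^2+Cr\chi_t\max\{0,1-y_t\mathbf w(x_t)\}+C'\mu_t|\mathbf w(p_t)-\mathbf w(q_t)|.$$

The average $J=\frac1T\sum_tJ_t$ is exactly the BS3VM objective [Le et al., 2016, Eq. (4)] with $l$ labels and $T$ edges. For $r=1$, $J_t$ is their instantaneous objective.

Let $\mathbf w^*$ minimize $J$. We have $J(\mathbf 0)=C$ and $J(\mathbf w)\ge C-C\|\mathbf w\|+\frac12\|\mathbf w\|^2$. Together with strong convexity, these give

$$\|\mathbf w^*\|\le C,\qquad J(\mathbf 0)-J(\mathbf w^*)\le C^2/2.\tag{1}$$

### 2.2 Budgeted Learners

Between rounds, a *budgeted learner* stores at most $B_l$ instances received as labeled examples and at most $B_u$ instances received as endpoints. It cannot retrieve what it has discarded. Before round $t$ it chooses $\mathbf w_t$ in the span of the stored features. Its average regret is

$$\mathrm{Reg}=\frac1T\sum_{t=1}^TJ_t(\mathbf w_t)-J(\mathbf w^*).$$

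A learner is *kernel-based* if it accesses instances only through kernel values between stored or current instances. Its computation and auxiliary memory are unlimited. This class contains the removal and projection strategies of BS3VM. It does not contain merging, which creates new instances.

The *gap* of a class of learners is

$$\limsup_{l\to\infty}\ \inf_{\text{learner}}\ \sup_{d,\ \text{stream}}\ \mathbb E[\mathrm{Reg}],$$

where the stream is fixed before the learner tosses any coins.

Throughout, $0<C'\le C$ and $B_l,B_u\ge4$. Logarithms have base 2, and the constants in $O$, $\Omega$ and $\Theta$ are absolute. We define

$$R=\frac{rC}{C'},\qquad \psi=\min\Big\{1,\frac{\log^2(2R)}{B_u}\Big\},$$

$$\Gamma_{\rm det}=\frac{C^2}{B_l}+C'^2\psi,\qquad \Gamma_{\rm rand}=\frac{C^2}{B_l}+\frac{C'^2}{B_u}.$$

The lower bounds also assume

$$C/B_l\le32\quad\text{and}\quad C'\psi\le32.\tag{2}$$

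Some condition of this kind is necessary, since the zero model has regret at most $C$. Condition (2) is automatic for $C\le32$, which covers the tuning range of Le et al. [2016].

## 3 Optimal Budgeted Learners

We first describe the SGD step, then two ways of keeping it within the budgets, and finally their analysis. This section uses only that $K(x,x)=1$ and $0\le\mu_t\le1$.

### 3.1 Budgeted SGD-based Solution

The learner plays one model $\mathbf w^g$ throughout group $g$, starting from $\mathbf w^1=\mathbf 0$. Let $(x,y)$ be the labeled example of the group. Put $a_g=y\Phi(x)$ if $y\mathbf w^g(x)<1$, and $a_g=0$ otherwise. For each round $t$ of the group, put

$$b_t=-\tfrac12\mu_t\,\mathrm{sign}\big(\mathbf w^g(p_t)-\mathbf w^g(q_t)\big)\big(\Phi(p_t)-\Phi(q_t)\big).$$

All these vectors have norm at most 1. Let $\bar b_g$ and $\bar J_g$ be the averages of $b_t$ and $J_t$ over the group. The function $\bar J_g$ is 1-strongly convex, and it has the subgradient

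$$\nabla_g=\mathbf w^g-Ca_g-2C'\bar b_g$$

at $\mathbf w^g$. Both strategies approximate the step $\mathbf w^{g+1}=\mathbf w^g-\eta\nabla_g$.

They keep at most $k_l=\lfloor B_l/4\rfloor$ multiples of vectors $a_g$ and at most $k_u=\lfloor B_u/4\rfloor$ multiples of vectors $b_t$. A second copy, taken at the start of the group, represents $\mathbf w^g$. Since each $b_t$ involves two instances, both budgets are respected. Note that $k_l\ge B_l/8$ and $k_u\ge B_u/8$.

### 3.2 Budget Maintenance Strategy

#### 3.2.1 Gradual Halving

Given vectors $\zeta_t$ of norm at most 1 and decay factors $\lambda_t\in[0,1]$, we maintain a sparse summary

$$s_t=\lambda_ts_{t-1}+\zeta_t-h_t,\qquad s_0=0,\tag{3}$$

whose error $h_t$ is small in every round.

We start from the greedy halving of Karnin and Liberty [2019], and spread each halving over time, much as Overmars and van Leeuwen [1981] spread the work of rebuilding a data structure. We also choose the signs jointly across levels. Adding the errors of the levels by the triangle inequality would cost a third logarithm.

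A *term* is a scalar multiple of some $\zeta_t$. Each level $j=1,\dots,L$ has a period $n_j=2^jk$, a waiting list of terms, and a set of ordered pairs $(v,v')$ of terms. A pair has a parameter $\alpha\in[0,1]$. Its *value* is $(1+\alpha)v+(1-\alpha)v'$, and its *drift* is $(v'-v)/n_j$. The summary is the sum of all waiting terms and all values. We write $D$ for the sum of the drifts of the pairs that currently exist.

**Algorithm 1** Gradual halving.

```
Input: k, L, vectors ζ_t, decay factors λ_t
1: for t = 1, 2, ... do
2:   multiply every stored term by λ_t
3:   increase α by 1/n_j in every pair of every level j
4:   put ζ_t on the waiting list of level 1
5:   for every j with n_j | t, delete each pair (v, v') of level j
       and put 2v on the waiting list of level min{j+1, L}
6:   for every j with n_j | t, in decreasing order, do
7:     split the waiting list of level j into couples,
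         adding a zero term if needed
8:     for each couple in turn, order it as (v, v') so that
         <v' - v, D> <= 0, and make it a pair with α = 0
9:   end for
10: end for
```

#### 3.2.2 Random Replacement

This strategy uses independent slots, as in the buffer of Kar et al. [2013]. There are $k_l$ labeled and $k_u$ unlabeled slots, initially zero. In group $g$, each slot is overwritten independently with probability $\eta$. A labeled slot receives $a_g$, and an unlabeled slot receives $b_t$ for its own uniformly chosen round $t$ of the group. The next model is $C$ times the average labeled slot plus $2C'$ times the average unlabeled slot.

### 3.3 Convergence Analysis

Lemma 1 controls the memory and the error of Algorithm 1, and Lemma 2 tunes its parameters.

**Lemma 1.** *Suppose that every $2^Lk$ consecutive decay factors have product at most $1/2$. Then Algorithm 1 stores at most $6kL$ terms, and $\|h_t\|^2\le2L/k$ for all $t$.*

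*Proof.* Level 1 receives $2k$ terms per period. By induction, each level $j<L$ forms at most $k$ pairs per period, and so sends at most $2k$ terms upward per period of level $j+1$. Level $L$ also receives its own output. By induction it has at most $2k$ pairs. Hence each level holds at most $6k$ terms, and there are at most $2kL$ pairs in all.

Terms of level $j$ have norm at most $2^{j-1}$. Promotion preserves this bound. So does the return of $2v$ to level $L$, because $v$ has shrunk by a factor of at least 2 during the $2^Lk$ rounds of its pair. Every drift therefore has norm at most $1/k$.

Pairs are created with $\alpha=0$ and deleted with $\alpha=1$, so lines 5–9 leave the summary unchanged. Line 3 subtracts $D$. Thus $h_t$ is the value of $D$ at line 3.

List the existing pairs in order of creation, with drifts $\Delta_1,\Delta_2,\dots$. The levels with $n_j\mid t$ form an initial segment of $\{1,\dots,L\}$. By induction, levels are nonincreasing along the list, and line 5 deletes a final segment of it. The predecessors of a pair are therefore exactly the pairs that existed when it was created. Since then, all their drifts and its own have been multiplied by a common factor. Line 8 gives

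$$\langle\Delta_i,\Delta_1+\dots+\Delta_{i-1}\rangle\le0\quad\text{for all }i,$$

and hence $\|D\|^2\le\sum_i\|\Delta_i\|^2\le2L/k$. ∎

**Lemma 2.** *Let $B,n\ge1$ be integers, and suppose that every $n$ consecutive decay factors have product at most $1/2$. A summary (3) with at most $B$ terms can be maintained deterministically so that*

$$\|h_t\|\le\min\Big\{1,\frac{80\log(2+n/B)}{\sqrt B}\Big\}\quad\text{for all }t.$$

*Proof.* Put $\Lambda=\log(2+n/B)$ and $L=\max\{16,\lceil2\Lambda\rceil\}\le16\Lambda$. If $B<24L^2$, store nothing, so that $\|h_t\|\le1\le5L/\sqrt B$.

Otherwise take $k=\lfloor B/(6L)\rfloor\ge B/(12L)$. Since $2^{L/2}\ge12L$, we have $2^Lk\ge2^{L/2}B\ge n$. Lemma 1 gives $\|h_t\|^2\le24L^2/B\le1$. ∎

These lemmas yield the upper bounds.

**Theorem 3.** *There are kernel-based budgeted learners with the following guarantees on every stream.*

*(a) A deterministic learner has $\mathrm{Reg}=O(\Gamma_{\rm det}+C^2B_l/l)$.*

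*(b) A randomized learner has $\mathbb E[\mathrm{Reg}]=O(\Gamma_{\rm rand}+C^2/\sqrt l)$.*

*Proof.* (a) Let $m=\min\{B_l,\lceil B_uC^2/C'^2\rceil\}$ and $\eta=1/m$. Then $(1-\eta)^m\le1/2$ and $\eta C^2\le\Gamma_{\rm rand}\le\Gamma_{\rm det}$. We apply Lemma 2 twice.

- The summary $s^l$ receives the vectors $a_g$, with decay $1-\eta$, $B=k_l$ and $n=m$. Here $n/B\le8$.
- The summary $s^u$ receives the vectors $b_t$, with $B=k_u$ and $n=rm$. Its decay is $1-\eta$ in the first round of each group and 1 otherwise. Here $n/B\le16R^2$.

Set $\mathbf w^{g+1}=\eta\,(Cs^l_g+2C's^u_{gr}/r)$. By (3),

$$\mathbf w^{g+1}=\mathbf w^g-\eta(\nabla_g+H_g),\qquad H_g=Ch^l_g+\frac{2C'}r\sum_{t\text{ in group }g}h^u_t.$$

Lemma 2 gives $\|H_g\|^2=O(\Gamma_{\rm det})$ and $\|H_g\|\le3C$. The new model is a convex combination of $\mathbf w^g$ and $Ca_g+2C'\bar b_g-H_g$. Hence $\|\mathbf w^g\|\le6C$ and $\|\nabla_g+H_g\|\le12C$. By strong convexity,

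$$\begin{aligned}\bar J_g(\mathbf w^g)-\bar J_g(\mathbf w^*)&\le\langle\nabla_g,\mathbf w^g-\mathbf w^*\rangle-\tfrac12\|\mathbf w^g-\mathbf w^*\|^2\\&\le\langle\nabla_g+H_g,\mathbf w^g-\mathbf w^*\rangle+\tfrac12\|H_g\|^2\\&\le\frac{\|\mathbf w^g-\mathbf w^*\|^2-\|\mathbf w^{g+1}-\mathbf w^*\|^2}{2\eta}+72\eta C^2+\tfrac12\|H_g\|^2.\end{aligned}$$

We average over $g$ and telescope, as in Zinkevich [2003]. By (1), the first term contributes at most $C^2m/(2l)$, which proves (a).

(b) With random replacement, $\|\mathbf w^g\|\le3C$ and $\|\nabla_g\|\le6C$. Given the past, $\mathbf w^{g+1}$ has mean $\mathbf w^g-\eta\nabla_g$. Each slot has conditional variance at most $4\eta$, so $\mathbf w^{g+1}$ has conditional variance at most $\eta(4C^2/k_l+16C'^2/k_u)$. The same telescoping gives

$$\mathbb E[\mathrm{Reg}]\le\frac{C^2}{2\eta l}+18\eta C^2+\frac{2C^2}{k_l}+\frac{8C'^2}{k_u}.$$

Take $\eta=1/\sqrt l$. ∎

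*Remark 4.* Suppose that $r=1$ and that the stream is sampled uniformly from a training set with objective $J_0$, as in BS3VM. Then $\frac1T\sum_t\mathbb E[J_0(\mathbf w_t)]-\min J_0\le\mathbb E[\mathrm{Reg}]$. Theorem 3 thus bounds the quantity in Theorem 7 of Le et al. [2016], with a gap that tends to zero as the budgets grow.

## 4 Lower Bounds

After rescaling the inputs, we may assume that $K(x,x')=e^{-2\|x-x'\|^2}$. Expanding $e^{4\langle x,x'\rangle}$ in a power series gives a feature map that begins

$$\Phi(x)=e^{-2\|x\|^2}(1,\,2x,\,\dots).\tag{4}$$

In particular, the model $x\mapsto e^{-2\|x\|^2}(a+2\langle v,x\rangle)$ has squared norm $a^2+\|v\|^2$.

### 4.1 Star Streams

Call a round *open* if no earlier round of its group was labeled. Put $\mu=e^{-2}<0.14$ and $\kappa=\mu/R$. Given unit vectors $z_t$ and $z'_t$, the *star stream* is generated with fresh coins as follows.

- In an open round the edge is $(0,z_t)$, which has weight $\mu$. With probability $\kappa$ the round has the labeled example $(0,+1)$, and with probability $\kappa$ it has $(z'_t,-1)$ instead.
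- If the last round of a group is open and neither example is drawn, it has the example $(0,\pm1)$ with a fair sign.
- In a round that is not open, the edge is $(0,0)$.

Each group gets exactly one label, so $\sum_tJ_t(\mathbf 0)=TC$. A round is open with probability at least $1-2\kappa(r-1)$, and $\kappa r\le\mu$.

Lemma 5 bounds the loss of the learner from below and the optimal loss from above.

**Lemma 5.** *Consider a star stream.*

*(a) Let $\mathbf w$ be chosen before the coins of round $t$ are tossed. If the round is not open, then $J_t(\mathbf w)\ge J_t(\mathbf 0)$. If it is open, then, in expectation over these coins,*

$$\mathbb E[J_t(\mathbf w)-J_t(\mathbf 0)]\ge\tfrac12\|\mathbf w\|^2-C'\mu\big(\mathbf w(z_t)-\mathbf w(z'_t)\big).$$

*(b) Let $0<\delta\le1$ satisfy $C'\delta^2\le32$, and put $\epsilon=C'\mu^2\delta/4$. There is a function $V$ of the coins alone, with $\mathbb E[V]=0$, such that the following holds for every outcome. If a unit vector $u$ is orthogonal to all labeled instances, and $\xi_t=\langle u,z_t\rangle\in[0,\delta]$ for all $t$, then*

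$$\min_{\mathbf w}\sum_tJ_t(\mathbf w)\le TC+T\epsilon^2+V-\frac{8\epsilon^2}{\delta}\sum_{t\text{ open}}\xi_t.$$

*Proof.* (a) A round that is not open has $J_t(\mathbf w)=\frac12\|\mathbf w\|^2$. In an open round,

$$J_t(\mathbf w)-J_t(\mathbf 0)\ge\tfrac12\|\mathbf w\|^2-Cr\chi_ty_t\mathbf w(x_t)+C'\mu\big(\mathbf w(0)-\mathbf w(z_t)\big).\tag{5}$$

Since $Cr\kappa=C'\mu$, the middle term has mean $-C'\mu(\mathbf w(0)-\mathbf w(z'_t))$.

(b) Let $f=f_0+f_1$, where

$$f_0(x)=\epsilon\delta e^{-2\|x\|^2},\qquad f_1(x)=2\epsilon\langle u,x\rangle e^{-2\|x\|^2}.$$

By (4), $\frac12\|f\|^2\le\epsilon^2$. On labeled instances $f_1$ vanishes and $|f|\le\epsilon\delta\le1$. Also $f(z_t)\le3\mu\epsilon\delta\le f(0)$. Hence (5) is an equality for $f$.

Let $V$ be the total contribution of $f_0$ to the two linear terms of (5). It depends only on the coins, because $f_0$ is constant on the unit sphere. Its mean is zero by the computation in (a). In an open round, $f_1$ contributes $-2C'\mu^2\epsilon\xi_t=-8\epsilon^2\xi_t/\delta$. ∎

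### 4.2 Randomized Learners

The first bound uses nearly orthogonal instances, in the spirit of Dekel et al. [2008]. It places no restriction on how the learner accesses the data.

**Theorem 6.** *Assume (2). For every $l\ge1$ and every budgeted learner, some stream in dimension $2T+1$ has $\mathbb E[\mathrm{Reg}]=\Omega(\Gamma_{\rm rand})$. The bound $\Omega(C'^2/B_u)$ holds even with an unlimited labeled budget.*

*Proof.* It suffices to give a random stream for each of the two terms.

*Unlabeled budget.* Let the vectors $u,e_t,e'_t$ be orthonormal, and let $\delta=1/(32\sqrt{B_u})$. Take the star stream with $z_t=\sqrt{1-\delta^2}\,e_t+\delta u$ and $z'_t=e'_t$. Each round is open with probability more than $1/4$. By Lemma 5(b), $\mathbb E[J(\mathbf w^*)]\le C-\epsilon^2$.

The model $\mathbf w_t$ is a combination of $\Phi(0)$, earlier features $\Phi(z'_s)$, and at most $B_u$ earlier features $\Phi(z_s)$. Let $c_s$ be the coefficients of the last kind. The coordinates $e_s$ in (4) show that

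$$\|\mathbf w_t\|^2\ge4\mu^2(1-\delta^2)\sum_sc_s^2\ge\mu^2\sum_sc_s^2.$$

Only these features distinguish $z_t$ from $z'_t$, so

$$|\mathbf w_t(z_t)-\mathbf w_t(z'_t)|=\mu^2(e^{4\delta^2}-1)\Big|\sum_sc_s\Big|\le8\mu\delta^2\sqrt{B_u}\,\|\mathbf w_t\|.$$

Lemma 5(a) now gives $\mathbb E[J_t(\mathbf w_t)-J_t(\mathbf 0)]\ge-32C'^2\mu^4\delta^4B_u=-\epsilon^2/2$. Therefore $\mathbb E[\mathrm{Reg}]\ge\epsilon^2/2=\Omega(C'^2/B_u)$.

*Labeled budget.* Let $\theta=1/(8(B_l+1))$. Choose orthogonal vectors $x_0,\dots,x_T$ of equal length with $K(x_s,x_t)=\theta$ for $s\ne t$. Then $K(0,x_t)=\sqrt\theta$.

Every edge is $(x_0,x_0)$. An open round has the example $(x_t,+1)$ with probability $1/(2r)$. If no label has been drawn by the end of a group, its last round has $(x_t,\pm1)$ with a fair sign. Each round is open with probability at least $1/2$.

The model $f=\frac14C\sqrt\theta\,\Phi(0)$ has $f(x_t)=C\theta/4\le1$ by (2). Hence

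$$\mathbb E[J(f)]\le C+\frac{C^2\theta}{32}-\frac{C^2\theta}{16}=C-\frac{C^2\theta}{32}.$$

The learner plays $\mathbf w_t=\sum_sc_s\Phi(x_s)$ with at most $B_l+1$ indices $s<t$. We have $\mathbf w_t(x_t)=\theta\sum_sc_s$ and

$$\|\mathbf w_t\|^2=\theta\Big(\sum_sc_s\Big)^2+(1-\theta)\sum_sc_s^2\ge\frac{(\sum_sc_s)^2}{B_l+1}.$$

In an open round, the conditional mean of $J_t(\mathbf w_t)-J_t(\mathbf 0)$ is thus at least

$$\tfrac12\|\mathbf w_t\|^2-\tfrac C2\mathbf w_t(x_t)\ge-\frac{C^2\theta^2(B_l+1)}8=-\frac{C^2\theta}{64}.$$

In the other rounds it is nonnegative. So $\mathbb E[\mathrm{Reg}]\ge C^2\theta/64$. ∎

### 4.3 Deterministic Learners

We now take $z'_t=z_t$. By Lemma 5(a), no learner beats the zero model in expectation. After running the learner, we move the instances without changing any kernel value that it could have seen, so that Lemma 5(b) applies with a large $\delta$.

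Let $M=B_u+1$, fix an integer $1\le L\le\sqrt M$, and put $\delta=L/(24\sqrt M)$. For $j=1,\dots,L$, partition the positive integers into consecutive intervals of length $2^{j+2}M$. The intervals that meet $[T]=\{1,\dots,T\}$ are the *blocks* of level $j$. Take orthonormal vectors $e_i$ for $i\in[T]$ and $e_I$ for the blocks $I$, and define the linearly independent unit vectors

$$z_i=\frac1{\sqrt2}\,e_i+\frac1{\sqrt{2L}}\sum_{I\ni i}e_I.\tag{6}$$

A *schedule* is a sequence of sets $A_1,\dots,A_T$ with $t\in A_t\subseteq A_{t-1}\cup\{t\}$ and $|A_t|\le M$. Here $A_t=\emptyset$ for $t\notin[T]$. Each index $i$ has a *lifetime* $\ell_i$, such that $i\in A_t$ exactly when $i\le t<i+\ell_i$.

Given $Y\subseteq[T]$, call a block of level $L$ *overloaded* if it contains more than $M/L^2$ elements of $Y$. Let $Z\subseteq[T]$ consist of $Y$ and the indices in overloaded blocks.

Lemma 7 finds values $\xi_i$ that some unit vector explains at each moment. Lemma 8 then replaces these vectors by a single one.

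**Lemma 7.** *For every schedule and every $Y\subseteq[T]$, there are numbers $\xi_i\in[0,\delta]$ that vanish on $Y$, and unit vectors $u_1,\dots,u_T$, such that*

$$\langle u_t,z_i\rangle=\xi_i\quad\text{for all }i\in A_t\cup Y,\qquad\sum_{i\in[T]}(\delta-\xi_i)\le\delta\,(T/4+|Z|).$$

*Proof.* *The values.* Define

$$\mathrm{load}(\tau)=\sum_{i\in A_\tau}\sqrt{\frac{\ell_i}{\tau-i+1}}.$$

Then $\sum_\tau\mathrm{load}(\tau)\le2\sum_i\ell_i\le2MT$. Call $\tau$ *crowded* if its load exceeds $16M$. At most $T/8$ integers are crowded.

A block $I$ is *active* if it does not lie in an overloaded block and its translate $I+2|I|$ contains an uncrowded integer. For $i\notin Y$, let $\phi_i$ be the number of active blocks $I\ni i$ with $|I|\ge\ell_i$. For $i\in Y$, let $\phi_i=0$. Put $\xi_i=\phi_i/(24\sqrt M)\in[0,\delta]$.

Fix a level. Its blocks with entirely crowded translates have total length at most $T/8$. At most $T/8$ indices have $\ell_i>8M$, and every block has length at least $8M$. So the level contributes 1 to $\phi_i$ for all but $T/4+|Z|$ indices. Summing over the levels gives the required inequality.

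*The vectors.* Fix $t$, and let $\mathcal N$ be the set of active blocks $I$ with $t\in I\cup(I+|I|)$. It contains at most two blocks of each level. For $i\in A_t\cup Y$, put

$$\nu_i=\#\{I\in\mathcal N:i\in I\}-\phi_i.$$

The vector

$$v=\sqrt{2L}\sum_{I\in\mathcal N}e_I-\sqrt2\sum_{i\in A_t\cup Y}\nu_ie_i$$

satisfies $\langle v,z_i\rangle=\phi_i$ on $A_t\cup Y$, and $\|v\|^2\le4L^2+2\sum_i\nu_i^2$.

The blocks of $\mathcal N$ lie in at most two blocks of level $L$, neither of them overloaded. Hence $\sum_{i\in Y}\nu_i^2\le2(M/L^2)L^2=2M$.

Now let $i\in A_t\setminus Y$. Every active block $I\ni i$ with $|I|\ge\ell_i$ belongs to $\mathcal N$, because $i\le t<i+|I|$. Thus $\nu_i$ counts the blocks $I\in\mathcal N$ with $i\in I$ and $|I|<\ell_i$.

If $\mathcal N$ is empty, these counts are zero. Otherwise let $m$ be the length of a shortest block in $\mathcal N$. That block is active, so there is an uncrowded $\tau$ with $t<\tau<t+3m$. A block $I$ counted by $\nu_i$ has $t-i+1\le2|I|$ and $m\le|I|$. Consequently

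$$\frac{\tau-i+1}5\le|I|<\ell_i.$$

Write $\rho_i=\ell_i/(\tau-i+1)$. The counted blocks belong to different levels, so $2^{\nu_i}\le10\rho_i$ whenever $\nu_i\ge1$. Since $\nu^2\le5\cdot2^{\nu/2}$ for all integers $\nu\ge0$, we get $\nu_i^2\le16\sqrt{\rho_i}$. Indices in $A_t\setminus A_\tau$ have $\rho_i<1$. Therefore

$$\sum_{i\in A_t\setminus Y}\nu_i^2\le16\,(M+\mathrm{load}(\tau))\le272M.$$

Altogether $\|v\|^2\le552M<24^2M$. To obtain $u_t$, complete $v/(24\sqrt M)$ to a unit vector using one extra coordinate. ∎

The next lemma is a special case of positive semidefinite completion on chordal graphs [Grone et al., 1984]. We include a direct proof.

**Lemma 8.** *In Lemma 7, put $W_t=A_t\cup Y$. There are unit vectors $\hat z_1,\dots,\hat z_T$ and $u$ such that $\langle u,\hat z_i\rangle=\xi_i$ for all $i$, and $\langle\hat z_i,\hat z_j\rangle=\langle z_i,z_j\rangle$ whenever $i$ and $j$ lie in a common $W_t$.*

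*Proof.* For $t\ge2$, let $P_t$ be the reflection in the hyperplane orthogonal to $u_t-u_{t-1}$, or the identity if this difference is zero. It maps $u_t$ to $u_{t-1}$. It fixes $z_i$ for $i\in W_{t-1}\cap W_t$, since $\langle u_t-u_{t-1},z_i\rangle=0$.

Let $Q_1$ be the identity and $Q_t=Q_{t-1}P_t$, so that $Q_tu_t=u_1$. Each index lies in consecutive sets $W_t$. Hence $\hat z_i=Q_tz_i$ does not depend on the choice of $t$ with $i\in W_t$. Take $u=u_1$. ∎

We are ready for the main result.

**Theorem 9.** *Assume (2). For every $l\ge1$ and every deterministic kernel-based budgeted learner, some stream has $\mathrm{Reg}=\Omega(\Gamma_{\rm det})$. The bound $\Omega(C'^2\psi)$ holds even with an unlimited labeled budget. Consequently, the gap of kernel-based learners is $\Theta(\Gamma_{\rm det})$ without randomization and $\Theta(\Gamma_{\rm rand})$ with it.*

*Proof.* By Theorems 3 and 6, only the bound $\Omega(C'^2\psi)$ remains. If $R<16$, then $\psi\le25/B_u$, and Theorem 6 gives it. Assume $R\ge16$ and take

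$$L=\Big\lfloor\min\big\{\sqrt M,\ \tfrac12\log(R/4)\big\}\Big\rfloor\ge1.$$

Then $\delta^2\le\psi$ and $\delta^2=\Omega(\psi)$. By (2), Lemma 5(b) applies, and $\epsilon^2=\Omega(C'^2\psi)$.

Consider the star stream with $z'_t=z_t$ given by (6). For an outcome $\omega$ of its coins, let $Y$ be the set of rounds with labeled example $(z_t,-1)$, and let $N$ be the number of open rounds. Define

$$U(\omega)=TC+T\epsilon^2+V-8\epsilon^2\,(N-T/4-|Z|).$$

For any schedule, Lemma 7 gives $\sum_{t\text{ open}}\xi_t\ge\delta(N-T/4-|Z|)$. The vector $u$ of Lemma 8 is orthogonal to $\hat z_i$ for $i\in Y$. By Lemma 5(b), the star stream with coins $\omega$ and vectors $\hat z_t$ therefore satisfies

$$\min_{\mathbf w}\sum_tJ_t(\mathbf w)\le U(\omega).\tag{7}$$

Each round belongs to $Y$ with probability at most $\kappa$, so

$$\mathbb E[N-|Y|]\ge(1-2\kappa r)T\ge0.72\,T.$$

By Markov's inequality and $L^2\le\frac98\,2^L$, a block of level $L$ is overloaded with probability at most

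$$\kappa\,2^{L+2}L^2\le4.5\,\mu\,4^L/R<0.2.$$

Thus $\mathbb E[N-T/4-|Z|]\ge T/4$, and $\mathbb E[U]\le TC-T\epsilon^2$.

Let $F=\sum_tJ_t(\mathbf w_t)$ be the total loss of the learner on the original stream. Lemma 5(a) gives $\mathbb E[F]\ge TC$. Hence

$$\mathbb E[F-U]\ge T\epsilon^2.\tag{8}$$

Fix an outcome $\omega$ with $F-U\ge T\epsilon^2$. Let $A_t$ consist of $t$ and the indices $i$ for which $z_i$ is in the unlabeled store before round $t$. These sets form a schedule. Replace each $z_i$ by the corresponding $\hat z_i$.

Every instance available in round $t$ of the original run is the origin or has its index in $W_t$. Lemma 8 preserves all kernel values among these instances. By induction on $t$, the learner stores the same indices, chooses the same coefficients and suffers the same losses on the new stream. By (7), its average regret there is at least $\epsilon^2$. ∎

*Remark 10.* Let $C'=C\le32$, as in the experiments of Le et al. [2016]. If $B_u\le\log^2(2r)$, then (1) and Theorem 9 show that no deterministic kernel-based learner improves on the worst-case regret of the zero model by more than a constant factor. For small $\varepsilon$, reaching the gap $\varepsilon C^2$ takes $\Theta(\log^2(2r)/\varepsilon)$ stored instances deterministically, against $\Theta(1/\varepsilon)$ with randomization. Pooling the budgets does not help, since a learner with a pooled budget $B$ respects $B_l=B_u=B$.

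### 4.4 Learners That Read Coordinates

A deterministic learner might try to extract randomness from the coordinates of the instances. We show that this fails when its auxiliary memory is small.

The memory of a *$b$-bit learner* consists of its two lists of stored instances and a state of $b$ bits. Its model is a measurable function of $t$ and the memory. Its next state, and its choice of instances to keep, are measurable functions of $t$, the memory and the data of round $t$. The learner of Theorem 3(a) is of this kind, with $b$ independent of $d$, because its coefficients are determined by the stored edges and finitely many discrete choices.

We use a consequence of the reverse Hölder inequality of Chen et al. [2015, Theorem 1(ii)]. Let $(X,X')$ be jointly Gaussian with covariance $\Sigma$, and suppose that $\Sigma\succeq p\,\mathrm{diag}(\Sigma_{11},\Sigma_{22})$ for some $p\in(0,1]$. Then, for all measurable sets $E$ and $E'$,

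$$\Pr(X\in E,\ X'\in E')\ge\big(\Pr(X\in E)\Pr(X'\in E')\big)^{1/p}.\tag{9}$$

For a positive definite $T\times T$ matrix $G$, let $\mathbb P_G$ be the law of vectors $X_1,\dots,X_T\in\mathbb R^d$ whose $d$ coordinate sequences are independent and distributed as $N(0,G/d)$.

**Lemma 11.** *Let $W_1,\dots,W_T\subseteq[T]$ be such that each index lies in consecutive sets. Let $G$ and $G'$ be positive definite and agree on every $W_t\times W_t$. There is $\gamma\ge1$, independent of $d$, such that*

$$\mathbb P_{G'}\Big(\bigcap_t\Omega_t\Big)\ge\Big(\tfrac12\,\mathbb P_G\Big(\bigcap_t\Omega_t\Big)\Big)^\gamma$$

*whenever each event $\Omega_t$ depends only on $(X_i)_{i\in W_t}$.*

*Proof.* We use induction on the number $t$ of events. For one event the two probabilities are equal. For the inductive step, put

$$E=\Omega_1\cap\dots\cap\Omega_{t-1},\qquad\alpha=\mathbb P_G(E\cap\Omega_t),\qquad S=W_{t-1}\cap W_t.$$

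The conditional probability of $\Omega_t$ given $X_S$ is the same under both laws. Let $H$ be the event that it is at least $\alpha/2$. Then $\mathbb P_G(\Omega_t\setminus H)\le\alpha/2$, so $\mathbb P_G(E\cap H)\ge\alpha/2$. The induction hypothesis, applied with $\Omega_{t-1}\cap H$ in place of $\Omega_{t-1}$, gives $\mathbb P_{G'}(E\cap H)\ge(\alpha/4)^\gamma$.

Given $X_S$, the events $E$ and $\Omega_t$ depend on disjoint sets of vectors. Under $\mathbb P_{G'}$, these vectors have conditional covariance $\Sigma\otimes I_d/d$, where $\Sigma$ is a fixed positive definite matrix. So (9) holds conditionally, with some $p$ independent of $d$. (It is trivial if one of the two sets is empty.) By Jensen's inequality,

$$\begin{aligned}\mathbb P_{G'}(E\cap\Omega_t)&\ge(\alpha/2)^{1/p}\,\mathbb E_{G'}\big[\mathbf 1_H\,\mathbb P_{G'}(E\mid X_S)^{1/p}\big]\\&\ge\big((\alpha/2)(\alpha/4)^\gamma\big)^{1/p}\ge(\alpha/2)^{(2\gamma+1)/p}.\end{aligned}$$

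This completes the induction. ∎

**Theorem 12.** *Assume (2). There is a number $d_0$, depending only on $l,r,C,C',B_l,B_u$, such that every deterministic $b$-bit budgeted learner in dimension $d\ge d_0(b+1)$ has $\mathrm{Reg}=\Omega(\Gamma_{\rm det})$ on some stream.*

*Proof.* By Theorem 6, it suffices to assume $R\ge16$ and prove $\mathrm{Reg}\ge\epsilon^2/4$, in the notation of the proof of Theorem 9. Below, $c_1,\dots,c_4>0$ may depend on the listed parameters, but not on $b$, $d$ or the learner.

A model of norm greater than $2Cr$ has $J_t(\mathbf w)\ge J_t(\mathbf 0)$ in every round. Replacing such models by zero only lowers the regret, so we may assume that the losses are bounded.

Let $G$ be the Gram matrix of the vectors (6). Draw $X$ from $\mathbb P_G$, independently of the coins, and run the learner on the star stream with $z_t=z'_t=X_t/\|X_t\|$. Lemma 5(a) applies for each value of $X$, so (8) still holds. Since $F-U$ is bounded, $F-U\ge\frac34T\epsilon^2$ with probability at least $c_1$.

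The *transcript* of a run records the states, the choices of instances to keep, and the losses rounded down to multiples of $\epsilon^2/4$. The number of transcripts is at most a constant times $2^{bT}$. Hence there are an outcome $\omega$ and a transcript with two properties:

- its rounded losses sum to at least $U(\omega)+T\epsilon^2/2$;
- given $\omega$, it occurs with $\mathbb P_G$-probability at least $c_22^{-bT}$.

The outcome and the transcript determine $Y$, a schedule, and thus the sets $W_t$. Let $\Omega_t$ be the event that the learner, started in round $t$ from the recorded memory, has the recorded rounded loss and makes the recorded transition. This event depends only on $(X_i)_{i\in W_t}$, and the transcript occurs exactly on $\bigcap_t\Omega_t$.

Let $\hat G$ be the Gram matrix of the vectors $\hat z_i$ from Lemma 8. With $\omega$ fixed, the optimal total loss depends only on the Gram matrix of the instances. It is upper semicontinuous in that matrix: realize the instances as the columns of its square root, and note that the loss of each fixed model is continuous in them. By (7), the optimal total loss is at most $U(\omega)+T\epsilon^2/4$ on an open neighborhood of $\hat G$.

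Choose $G'=(1-\beta)\hat G+\beta G$ in this neighborhood, with $0<\beta<1$. It is positive definite and agrees with $G$ on every $W_t\times W_t$. By Lemma 11, the transcript has $\mathbb P_{G'}$-probability at least $(c_22^{-bT}/2)^\gamma$. By Bernstein's inequality, the Gram matrix of the vectors $X_i/\|X_i\|$ falls outside the neighborhood with $\mathbb P_{G'}$-probability at most $c_3e^{-c_4d}$. There are finitely many outcomes and schedules, so $\gamma$, $c_3$ and $c_4$ can be chosen uniformly.

For $d\ge d_0(b+1)$ with $d_0$ large, the first probability exceeds the second. Some stream then produces the transcript and has optimal total loss at most $U(\omega)+T\epsilon^2/4$. On that stream $\mathrm{Reg}\ge\epsilon^2/4$. ∎

## 5 Conclusion

We have determined how far the gap of BS3VM can be reduced on worst-case streams, for $C'\le C$ and under condition (2). With randomization, each budget contributes a term inversely proportional to its size, however rare the labels are. Without it, the unlabeled term grows by the factor $\log^2(2rC/C')$ until it reaches order $C'^2$. Gradual halving attains this rate. No deterministic learner improves on it by more than a constant factor, whether it works through the kernel or reads coordinates with small auxiliary memory.

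The lower bounds use high dimension, star-shaped graphs and an adversarial order. They do not settle the gap in fixed dimension, for the complete graph, or for strategies that merge support vectors.

## References

M. Belkin, P. Niyogi, and V. Sindhwani. Manifold regularization: A geometric framework for learning from labeled and unlabeled examples. *Journal of Machine Learning Research*, 7:2399–2434, 2006.

J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1(4):301–358, 1980.

G. Cavallanti, N. Cesa-Bianchi, and C. Gentile. Tracking the best hyperplane with a simple budget Perceptron. *Machine Learning*, 69(2-3):143–167, 2007.

J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, and B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.

W.-K. Chen, N. Dafnis, and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 280:643–689, 2015.

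G. Cormode and P. Veselý. A tight lower bound for comparison-based quantile summaries. In *PODS*, 2020.

O. Dekel, S. Shalev-Shwartz, and Y. Singer. The Forgetron: A kernel-based Perceptron on a budget. *SIAM Journal on Computing*, 37(5):1342–1372, 2008.

A. B. Goldberg, M. Li, and X. Zhu. Online manifold regularization: A new learning setting and empirical study. In *ECML PKDD*, 2008.

R. Grone, C. R. Johnson, E. M. Sá, and H. Wolkowicz. Positive definite completions of partial Hermitian matrices. *Linear Algebra and its Applications*, 58:109–124, 1984.

P. Kar, B. K. Sriperumbudur, P. Jain, and H. Karnick. On the generalization ability of online learning algorithms for pairwise loss functions. In *ICML*, 2013.

Z. Karnin and E. Liberty. Discrepancy, coresets, and sketches in machine learning. In *COLT*, 2019.

T. Le, P. Duong, M. Dinh, T. D. Nguyen, V. Nguyen, and D. Phung. Budgeted semi-supervised support vector machine. In *UAI*, 2016.

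Y. Liao, J. Li, S. Liao, Q. Hu, and J. Dang. Ahpatron: A new budgeted online kernel learning machine with tighter mistake bound. In *AAAI*, 2024.

M. H. Overmars and J. van Leeuwen. Worst-case optimal insertion and deletion methods for decomposable searching problems. *Information Processing Letters*, 12(4):168–173, 1981.

Z. Wang, K. Crammer, and S. Vucetic. Breaking the curse of kernelization: Budgeted stochastic gradient descent for large-scale SVM training. *Journal of Machine Learning Research*, 13:3103–3131, 2012.

P. Zhao, J. Wang, P. Wu, R. Jin, and S. C. H. Hoi. Fast bounded online gradient descent algorithms for scalable kernel-based online learning. In *ICML*, 2012.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
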